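\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}

\title{Variational Bayesian Neural Networks vs.\ Mixture Density Networks: The Exact Price of a Mixture Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares three ways of fitting the same mixture density network to $N$ observations: likelihood with weight decay, exact Bayesian inference, and globally optimized mean-field variational inference. The network has $d\ge2$ inputs, one hidden layer of $n$ tanh units, a standard normal prior and a vanishing variance floor. The variational factors need not be Gaussian. For widths $N^\gamma\le n=o(N/\log N)$, with $\gamma>0$, we prove that the evidence lower bound charges $\frac12\min\{4,d-1\}\,n\log n$ nats for a second mixture component. If a small single-Gaussian network loses less log-likelihood than this, by a fixed proportion, the variational predictive density collapses to a Gaussian. The constant is sharp. As a consequence, over bounded Gaussian mixtures that do not depend on the input, the worst-case squared Hellinger error of the variational predictive has exact order $n\log N/N$. The other two methods attain $1/N$ up to logarithms. When $n\log N/N$ has a finite positive limit, we identify the asymptotic bias: outside finitely many critical values of that limit, variational draws approach the best approximation of the truth with an explicitly determined number of components. Variational inference can therefore be inconsistent with $o(N)$ parameters in a model where the exact posterior is consistent.
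\end{abstract}

\section{Introduction}\label{intro}

A regression model that reports uncertainty has two tasks. It must describe the randomness of the response, which may have several modes, and it must describe what a finite sample leaves unknown. Neural networks usually handle these tasks with different tools.

Bayesian Neural Networks (BNNs) handle the second task through a posterior distribution on the weights. In practice the posterior is often replaced by the product distribution that maximizes the evidence lower bound, or ELBO \citep{graves,blundell}. Mixture Density Networks (MDNs) handle the first task by letting the network output a Gaussian mixture, which is fitted by likelihood \citep{bishop}.

\citet{ghosh} compare the two approaches. They argue that MDNs converge faster because variational inference adds a bias. This bias appears in their bound as a term $\KL(q^*\|\Pi)/N$, where $q^*$ is a variational distribution and $\Pi$ is the prior. They also propose combining Bayesian inference with a mixture output layer. The comparison is not settled by their results. Both of their theorems are upper bounds, and their experiments give the two methods different likelihoods. The question is whether the variational term is a real loss when the architecture, likelihood and prior are held fixed, and if so, what is lost.

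Terms of the same kind occur throughout the convergence theory of variational methods \citep{zhanggao,alquier,cherief,bhattacharya}, again in upper bounds. The closest negative results concern pruning. \citet{mackay} and \citet{trippe} observed that variational objectives switch off parts of a model. \citet{coker} proved that mean-field BNNs with odd activations and width-scaled priors revert to the prior; with one hidden layer, their bounds take effect when the width is much larger than $N^2$. \citet{huix} and \citet{zhangrand} study how tempering changes wide limits. \citet{foong}, \citet{odgers} and \citet{harvey} analyze errors in predictive variances and fitted hyperparameters. In ordinary finite mixtures, variational Bayes is known to remove redundant components \citep{corduneanu}. We show that in a network it also removes components for which the evidence is overwhelming, at widths far below the sample size.

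We work with one hidden tanh layer of width $n$ and a standard normal prior, as in the simulations of \citet{ghosh}, and give the network a mixture output with a vanishing variance floor. For $d\ge2$ inputs and global optima of the ELBO, there are three main results. (i) A sharp threshold: at polynomial widths $n=o(N/\log N)$, a second component costs $\frac12\min\{4,d-1\}\,n\log n$ nats (Theorem~\ref{thm:threshold}). (ii) A separation of rates: at these widths, over input-independent mixtures, the worst-case variational error has order $n\log N/N$, which exceeds that of the MDN and of exact Bayes by a factor $n$ up to logarithms (Theorems~\ref{thm:mdn} and~\ref{thm:rate}). (iii) The exact bias: when $n\log N/N\to\lambda\in(0,\infty)$, the number of surviving components solves an explicit penalized approximation problem (Theorem~\ref{thm:limit}).

Section~\ref{prelim} introduces the divergences and the network. Sections~\ref{bnn} and~\ref{mdn} define the estimators. Section~\ref{theory} contains the results, and Section~\ref{discuss} discusses their scope. The lemmas are proved in Section~\ref{appendix}.

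\section{Preliminaries}\label{prelim}

The data $(X_i,Y_i)_{i\le N}$ are i.i.d., with $X_i\sim P_X$ on $[0,1]^d$ and conditional density $f^*(y\mid x)$ on $\R$. For a conditional density $f$, put
\[
h_x^2(f)=\int\big(\sqrt{f(y\mid x)}-\sqrt{f^*(y\mid x)}\big)^2dy,\qquad H^2(f)=\int h_x^2(f)\,dP_X(x).
\]
We write $\KL(f^*\|f)$ for the Kullback--Leibler divergence averaged over $P_X$. Recall that $\|f(\cdot\mid x)-f^*(\cdot\mid x)\|_1\le2h_x(f)$, that $H^2(f)\le\KL(f^*\|f)$, and that $H^2$ is convex.

Sharp constants require a divergence that is close to KL. For $0<t<1$ let
\[
\psi_t(u)=\frac{1-u^t}{t}+u-1 .
\]
This function is nonnegative, it increases to $u-1-\log u$ as $t\downarrow0$, and $\psi_{1/2}(u)=(1-\sqrt u)^2$. With $t_N=(\log N)^{-1/2}$, define
\[
R_x(f)=\int f^*\,\psi_{t_N}\Big(\frac{f}{f^*}+\frac1N\Big)dy,\qquad R(f)=\int R_x(f)\,dP_X(x).
\]
Once $t_N\le1/2$, we have
\begin{equation}\label{eq:hR}
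h_x^2(f)\le2R_x(f)+2/N .
\end{equation}

The network has width $n$ and $3K$ outputs
\[
F_o(x)=v_{o0}+\sum_{j=1}^n v_{oj}\tanh(u_j^\top\tilde x),\qquad \tilde x=(x,1),\quad u_j\in\R^{d+1}.
\]
The vector $w$ collects all $u_j$ and $v_{oj}$. We call the outputs $a_k,\mu_k,s_k$ for $k\le K$. They define
\begin{equation}\label{eq:model}
f_w(y\mid x)=\sum_{k=1}^K\pi_k(x)\,\phi_{(\mu_k(x),s_k(x))}(y),\qquad \pi_k=\frac{e^{a_k}}{\sum_le^{a_l}},
\end{equation}
where $\phi_{(\mu,s)}$ is the density of $\mathcal N(\mu,e^{2s}+N^{-2})$. The floor $N^{-2}$ keeps the likelihood bounded. Finally, let
\[
\ell_N(w)=\sum_{i=1}^N\log\frac{f^*(Y_i\mid X_i)}{f_w(Y_i\mid X_i)} .
\]
Since $(-\ell_N)_+\le e^{-\ell_N}$ and $\E e^{-\ell_N(w)}=1$,
\begin{equation}\label{eq:markov}
\E\,(\ell_N(w))_+\le N\,\KL(f^*\|f_w)+1 .
\end{equation}
Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. Positive constants $c,C$ do not depend on $N$ and may change between occurrences.

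\section{Bayesian Neural Networks with a Mixture Output}\label{bnn}

Let $\Pi$ be the standard normal law of $w$, and fix a KL weight $\beta>0$. Variational inference minimizes
\[
\cL(q)=\E_q\ell_N(w)+\beta\,\KL(q\|\Pi).
\]
For $\beta=1$ this is the negative ELBO up to a term that does not depend on $q$. Its unconstrained minimizer is then the exact posterior, whose predictive density we denote by $\hat f_{\rm Bayes}$.

Let $\cQ_{\rm prod}$ be the set of all laws under which the vectors $u_j$ and the scalars $v_{oj}$ are mutually independent. Their marginal laws are arbitrary. Under such a law, each output is conditionally a sum of independent terms, one per hidden unit. To make the output accurate, nearly all of these terms must be made almost deterministic, including those from units that play no part in the fit. Each additional mixture component needs additional accurate outputs. Our results compute the resulting cost.

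\section{Mixture Density Networks}\label{mdn}

The likelihood-based estimator uses the same prior as a weight decay penalty:
\[
\hat f_{\rm MDN}=f_{\hat w},\qquad \hat w\in\arg\min_w\big\{\ell_N(w)+\tfrac12\|w\|^2\big\}.
\]
A minimizer exists because the objective is continuous and coercive.

We measure approximation error against deterministic networks. A \emph{$k$-component reference network} is a sequence $w^\circ=w^\circ_N$ of networks of the form \eqref{eq:model}, with $k\le K$ components and width $n_0\le n$, such that $|\mu_l|,|s_l|\le C$ and $|a_l|\le\log N$ on $[0,1]^d$. Its density is denoted by $f^\circ$. It is \emph{small} if $n_0=o(n)$ and $\|w^\circ\|^2=o(n\log N)$. Width zero is allowed and gives constant outputs.

\section{Theoretical results}\label{theory}

The integers $d\ge1$ and $K\ge2$ are fixed. The true density may depend on $N$ unless stated otherwise.

\paragraph{Assumptions.}
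\begin{itemize}
\item[(A1)] (\textbf{True model}). $f^*(\cdot\mid x)$ is a mixture of at most $K$ Gaussians whose weights, means and variances are continuous in $x$. The fixed law $P_X$ has a bounded density.
\item[(A2)] (\textbf{Boundedness}). The true component means and log standard deviations are bounded in absolute value by a fixed constant. Hence $f^*\le Ce^{-cy^2}$ and $|\log f^*|\le C(1+y^2)$.
\item[(A3)] (\textbf{Width}). $N^\gamma\le n\le N$ for a fixed $\gamma\in(0,1)$.
\item[(A4)] (\textbf{Variational family}). $\cQ\subseteq\cQ_{\rm prod}$, and $\cQ$ contains every nondegenerate Gaussian law with diagonal covariance.
\item[(A5)] (\textbf{Variational estimator}). $\hat q\in\cQ$ satisfies $\cL(\hat q)\le\inf_{\cQ}\cL+1$. Its predictive density is $\hat f_{\rm VI}=\E_{\hat q}f_w$.
\end{itemize}

The following quantities appear throughout:
\[
\delta^2=\frac{n\log N}{N},\qquad \kappa_1=0,\qquad \kappa_k=\tfrac12\min\{3k-2,\,d-1\}\quad(k\ge2).
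\]
Let $D_k(x)$ be the infimum of $\KL(f^*(\cdot\mid x)\|g)$ over mixtures $g$ of at most $k$ Gaussians. Let $\cB_k(x)$ be the set of minimizers, and put $D_k=\int D_k(x)\,dP_X$. Thus $\cB_1(x)$ consists of the Gaussian with the true conditional mean and variance. We set $D_0(x)=\infty$.

Component $k$ is \emph{live} at $(x,w)$ if
\[
|\mu_k(x)|\le\log N,\qquad |s_k(x)|\le\log N,\qquad a_k(x)\ge\max_la_l(x)-\log N .
\]
Let $L=L(x,w)$ be the number of live components, and write $\PP_q=P_X\otimes q$. Given a sequence $q=q_N$, output $o$ is \emph{controlled at scale} $\rho=\rho_N$ if there are Borel sets $E_N\subseteq[0,1]^d\times\R^{3K}$ such that $\liminf\PP_q\{(x,F(x))\in E_N\}>0$ and every section of $E_N$ in the coordinate $F_o$ has diameter at most $\rho$.

We state five lemmas, all under (A1)--(A4), and then prove the theorems.

\begin{lemma}[Width-free likelihood bound]\label{lem:lik}
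(a) If $|u|\le\log N$, then $\tanh(u^\top\tilde x)$ is within $N^{-10}$, uniformly on $[0,1]^d$, of a polynomial of degree at most $C\log^2N$.

(b) With probability tending to one, for all $w$ and all laws $q$,
\begin{align*}
\ell_N(w)&\ge NR(f_w)-C\|w\|^2/\sqrt{\log N}-C\log^{2d+2}N,\\
\cL(q)&\ge N\,\E_qR(f_w)+\big(\beta-C/\sqrt{\log N}\big)\KL(q\|\Pi)-C\log^{2d+2}N .
\end{align*}
\end{lemma}
\begin{proof} See Section~\ref{pf:lik}. \end{proof}

\begin{lemma}[Cost of controlling outputs]\label{lem:cost}
Let $q_N\in\cQ_{\rm prod}$. If each output $o$ in a fixed set $O$ is controlled at scale $\rho_o\ge1/N$, then
\[
\KL(q_N\|\Pi)\ge n\min_{b\ge0}\Big\{(d+1)b+\sum_{o\in O}\Big(\log\frac{\sqrt n}{\rho_o}-b\Big)_+\Big\}-o(n\log N).
\]
\end{lemma}
\begin{proof} See Section~\ref{pf:cost}. \end{proof}

\begin{lemma}[Gaussian laws that attain the cost]\label{lem:upper}
(a) For every small $k$-component reference network,
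\[
\inf_{\cQ}\cL\le(1+o_P(1))\,N\,\KL(f^*\|f^\circ)+\beta(1+\kappa_k)\,n\log N+o_P(n\log N).
\]
(b) Let $g_0$ and $g_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1,1/4)$. If $f^*=(1-p)g_0+pg_1$ with $p\asymp\delta\to0$, then
\[
\inf_{\cQ}\cL\le\beta n(\log N+\kappa_2\log n)+o_P(n\log N).
\]
\end{lemma}
\begin{proof} See Section~\ref{pf:upper}. \end{proof}

\begin{lemma}[Structure of accurate fits]\label{lem:structure}
(a) A component that is not live has weight at most $C(h_x^2(f_w)+1/N)$. There are $h_0>0$ and a compact set $Z\subset\R^2$ such that, whenever $h_x(f_w)\le h_0$ and $L\le1$, exactly one component is live, its parameter $z$ lies in $Z$, and
\[
\|f_w(\cdot\mid x)-\phi_z\|_1\le C(h_x^2(f_w)+1/N).
\]
(b) Suppose $\delta\to0$, $q_N\in\cQ_{\rm prod}$ and $\E_{q_N}H^2(f_w)=O(\delta^2)$. Then $\KL(q_N\|\Pi)\ge n\log N-o(n\log N)$. If also $\liminf\PP_{q_N}(L\ge2)>0$, then
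\[
\KL(q_N\|\Pi)\ge n(\log N+\kappa_2\log n)-o(n\log N).
\]
\end{lemma}
\begin{proof} See Section~\ref{pf:structure}. \end{proof}

\begin{lemma}[Lower semicontinuity]\label{lem:lsc}
Fix $f^*$, $x$ and $0\le k\le K$. If $L(x,w_N)\le k$ for all $N$, then $\liminf R_x(f_{w_N})\ge D_k(x)$. If moreover $k\ge1$ and $R_x(f_{w_N})\to D_k(x)$, then the $L^1$ distance from $f_{w_N}(\cdot\mid x)$ to $\cB_k(x)$ tends to zero.
\end{lemma}
\begin{proof} See Section~\ref{pf:lsc}. \end{proof}

\begin{theorem}\label{thm:mdn}
(MDN and exact Bayes) Assume (A1)--(A3). For every $K$-component reference network,
\[
H^2(\hat f_{\rm MDN})+H^2(\hat f_{\rm Bayes})=O_P\Big(\KL(f^*\|f^\circ)+\frac{\|w^\circ\|^2+n_0\log N+\log^{2d+2}N}{N}\Big).
\]
In particular, both estimators are consistent for every fixed $f^*$.
\end{theorem}

\begin{proof}
Pad $w^\circ$ with zeros to width $n$. We may assume $\|w^\circ\|\le N$, since $H^2\le2$. By Lemma~\ref{lem:lik}(b) and the definition of $\hat w$, with probability tending to one,
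\[
NR(f_{\hat w})\le\ell_N(w^\circ)+\tfrac12\|w^\circ\|^2+C\log^{2d+2}N .
\]
The MDN bound now follows from \eqref{eq:hR} and \eqref{eq:markov}.

For the posterior, let $A$ be the set of $w$ whose outputs are uniformly within $1/N$ of those of $w^\circ$. We bound $\Pi(A)$ from below. Require the output biases and the weights of the first $n_0$ units to be within $N^{-5}$ of $w^\circ$. This has probability at least $\exp\{-\|w^\circ\|^2-C(n_0+1)\log N\}$, and it changes the outputs by $O(N^{-3})$.

With probability at least $1/2$, all remaining units have $|u_j|\le\log N$. Condition on these $u_j$, and let $P_j$ be the polynomials from Lemma~\ref{lem:lik}(a). The map $v\mapsto\sum_{j>n_0}v_jP_j$ has rank at most $C\log^{2d}N$. Its norm from $\ell^2$ to the supremum norm is at most $2\sqrt n$. For each output, require the component of $(v_{oj})_{j>n_0}$ in the kernel of this map to have norm at most $N$, and the orthogonal component to have norm at most $N^{-3}$. This has probability at least $\exp(-C\log^{2d+1}N)$, and the remaining units then contribute $O(N^{-5/2})$ to each output. Hence
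\[
-\log\Pi(A)\le C\big(\|w^\circ\|^2+n_0\log N+\log^{2d+1}N\big).
\]

On $A$ we have $\log(f^\circ/f_w)\le C(1+y^2)/N$. For $\beta=1$, the posterior has objective at most $\cL(\Pi(\cdot\mid A))$. By \eqref{eq:markov}, this is at most $-\log\Pi(A)+O_P(N\KL(f^*\|f^\circ)+1)$. Lemma~\ref{lem:lik}(b), \eqref{eq:hR} and convexity give the claim.

For fixed $f^*$, use universal approximation \citep{cybenko} on the true means, the true log standard deviations, and the functions $\log(\pi_k^*+\varepsilon_N)$, where $\pi_k^*$ are the true weights. Letting $\varepsilon_N$ and the approximation error tend to zero slowly enough makes the right side $o_P(1)$.
\end{proof}

The remaining proofs use a common reduction. By Lemmas~\ref{lem:lik} and~\ref{lem:upper}, with probability tending to one $\hat q$ satisfies a deterministic inequality
\begin{equation}\label{eq:energy}
N\,\E_qR(f_w)+\beta\,\KL(q\|\Pi)\le U_N+o(n\log N),
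\end{equation}
where $U_N=O(n\log N)$ is specified in each case. Here the $o_P$ terms have been bounded by deterministic $o$ terms. The correction to $\beta$ in Lemma~\ref{lem:lik} is absorbed because that lemma also gives $\KL(\hat q\|\Pi)=O(n\log N)$. It then suffices to prove each conclusion for every deterministic sequence $q=q_N\in\cQ_{\rm prod}$ that satisfies \eqref{eq:energy}. The lemmas apply equally along subsequences. By \eqref{eq:hR}, every such sequence has $\E_qH^2(f_w)=O(\delta^2)$.

\begin{theorem}\label{thm:threshold}
(Sharp price of a second component) Assume (A1)--(A5), $d\ge2$ and $n=o(N/\log N)$.

(a) Suppose that, for some $\varepsilon>0$, a small one-component reference network satisfies
\[
N\,\KL(f^*\|f^\circ)\le(\beta\kappa_2-\varepsilon)\,n\log n .
\]
Then $\PP_{\hat q}(L\ge2)\to0$ in probability, and
\[
\int\inf_{g\ {\rm Gaussian}}\|\hat f_{\rm VI}(\cdot\mid x)-g\|_1\,dP_X(x)=o_P(\delta).
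\]

(b) The constant $\beta\kappa_2$ is sharp. Let $f^*=(1-p)g_0+pg_1$, where $p\to0$ and $ND_1/(n\log n)\to\xi\in(0,\infty)$. If $\xi<\beta\kappa_2$, then $H^2(\hat f_{\rm VI})\ge cD_1$ with probability tending to one. If $\xi>\beta\kappa_2$, then $H^2(\hat f_{\rm VI})=o_P(D_1)$.
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:upper}(a) with $k=1$ gives \eqref{eq:energy} with
\[
U_N=\beta n\log N+(\beta\kappa_2-\varepsilon)n\log n .
\]
Since $\log n\ge\gamma\log N$, Lemma~\ref{lem:structure}(b) excludes every subsequence on which $\PP_q(L\ge2)$ is bounded away from zero. Thus $\PP_q(L\ge2)\to0$.

We must also show that averaging over $w$ does not restore the missing component. Write $h=h_x(f_w)$, $h^\circ=h_x(f^\circ)$ and $f^\circ(\cdot\mid x)=\phi_{z^\circ(x)}$. The event $G=\{L\le1,\ h\le h_0\}$ has $\PP_q(G)\to1$. On $G$ let $z$ be the parameter of the live component, and off $G$ put $z=z^\circ$.

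On compact sets, $z\mapsto\phi_z\in L^1$ is bi-Lipschitz with bounded second derivatives, uniformly in $N$. Lemma~\ref{lem:structure}(a) therefore gives $|z-z^\circ|\le C(h+h^\circ+1/N)$. Put $\bar z(x)=\E_qz$. The linear term in the Taylor expansion about $\bar z$ has mean zero, so
\[
\|\E_q\phi_z-\phi_{\bar z}\|_1\le C\,\E_q|z-\bar z|^2\le C\,\E_q|z-z^\circ|^2 .
\]
Off $G$ we have $\|f_w-\phi_z\|_1\le2h+2h^\circ$. Consequently
\[
\|\E_qf_w(\cdot\mid x)-\phi_{\bar z(x)}\|_1\le C\,\E_q\big[h^2+(h^\circ)^2+1/N\big]+2\,\E_q\big[(h+h^\circ)1_{G^c}\big].
\]
By Cauchy--Schwarz, the integral over $x$ is $O(\delta^2)+O(\delta\,\PP_q(G^c)^{1/2})=o(\delta)$.

(b) The ratio $g_1/g_0$ is bounded and nonconstant. Let $I>0$ be its squared $L^2(g_0)$ distance from the polynomials of degree at most two. Let $\bar g$ be the Gaussian with the mean and variance of $f^*$. Put $e_1=\int yg_1$ and $e_2=\int(y^2-1)g_1$. Then
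\[
D_1=\KL(f^*\|g_0)-\KL(\bar g\|g_0)=\frac{p^2}2\Big(\int\frac{g_1^2}{g_0}-1-e_1^2-\frac{e_2^2}2\Big)+O(p^3)=\frac{p^2I}2+O(p^3).
\]
In particular $p\asymp\delta$.

Let $\mathcal T$ be the set of bounded functions that are orthogonal in $L^2(g_0)$ to $1,y,y^2$. It is dense in the orthogonal complement of these functions, so
\begin{equation}\label{eq:dual}
\sup_{T\in\mathcal T}\Big\{\int Tg_1-\frac12\int T^2g_0\Big\}=\frac I2 .
\end{equation}
The Gaussian scores at $g_0$ are polynomials of degree at most two. Hence, for $T\in\mathcal T$ and every Gaussian density $g$,
\begin{equation}\label{eq:flat}
\Big|\int Tg\Big|\le C_T\|g-g_0\|_1^2 .
\end{equation}
Choose $T\in\mathcal T$ with $\int Tg_1>0$. If $\|f^*-g\|_1\le p$, then \eqref{eq:flat} gives $\int T(f^*-g)=p\int Tg_1+O(p^2)$. Thus $f^*$ is at $L^1$ distance at least $cp$ from every Gaussian. For $\xi<\beta\kappa_2$, part (a) with $f^\circ=\bar g$ now yields $H^2(\hat f_{\rm VI})\ge cp^2$ with probability tending to one.

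Let $\xi>\beta\kappa_2$. Lemma~\ref{lem:upper}(b) gives \eqref{eq:energy} with $U_N=\beta n(\log N+\kappa_2\log n)$. Suppose that $\PP_q(L\ge2)\to0$ along a subsequence. The event $\{L\le1,\ h\le\delta^{3/4}\}$ then has probability tending to one. On it, Lemma~\ref{lem:structure}(a) and \eqref{eq:flat} give $\int Tf_w=O(\delta^{3/2})=o(p)$ for each fixed $T\in\mathcal T$.

For small $|b|$, the function $u\mapsto b(1-u)-\psi_t(u)$ is maximal at $u=(1+b)^{-1/(1-t)}$. Its maximum is $b^2/(2(1-t))+O(|b|^3)$, uniformly in $t\le1/2$. Taking $b=pT(y)$, we obtain on the same event
\begin{align*}
R_x(f_w)&\ge p\int T\,(f^*-f_w-f^*/N)-\frac{p^2}2\int T^2f^*-o(p^2)\\
&=p^2\Big(\int Tg_1-\frac12\int T^2g_0\Big)-o(p^2).
\end{align*}
Since $R_x\ge0$ everywhere, \eqref{eq:dual} gives $N\E_qR\ge(\xi-o(1))n\log n$. Together with the first bound in Lemma~\ref{lem:structure}(b), this contradicts \eqref{eq:energy}.

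Therefore $\liminf\PP_q(L\ge2)>0$. The second bound in Lemma~\ref{lem:structure}(b) and \eqref{eq:energy} now force $\E_qR=o(\delta^2)$. The conclusion follows from \eqref{eq:hR} and convexity.
\end{proof}

\begin{theorem}\label{thm:rate}
(Polynomial separation) Assume (A1)--(A5), $d\ge2$ and $n=o(N/\log N)$. For every sequence of true mixtures whose parameters do not depend on $x$,
\[
H^2(\hat f_{\rm MDN})+H^2(\hat f_{\rm Bayes})=O_P\Big(\frac{\log^{2d+2}N}N\Big),\qquad H^2(\hat f_{\rm VI})=O_P\Big(\frac{n\log N}N\Big).
\]
There is a sequence $\Delta\to0$ such that, for $f^*=\frac12\mathcal N(-\Delta,1)+\frac12\mathcal N(\Delta,1)$, with probability tending to one,
\[
\KL(f^*\|\hat f_{\rm VI})\ge H^2(\hat f_{\rm VI})\ge c\,\frac{n\log N}N .
\]
\end{theorem}

\begin{proof}
Take the width-zero reference network with the true means and variances and with logits $\log\max\{\pi_k^*,1/N\}$. It has $\KL(f^*\|f^\circ)\le K/N$ and $\|w^\circ\|^2=O(\log^2N)$. The upper bounds follow from Theorem~\ref{thm:mdn}, and from Lemma~\ref{lem:upper}(a) with \eqref{eq:energy}.

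For the lower bound, write $Y/\sqrt{1+\Delta^2}=\varrho S+\sqrt{1-\varrho^2}\,W$. Here $S$ is a random sign, $W$ is an independent standard normal, and $\varrho^2=\Delta^2/(1+\Delta^2)$. The $j$th Hermite moment of this variable is $\varrho^j\,\E\,\mathrm{He}_j(S)$, which vanishes for $j=1,2,3$. The numbers $\mathrm{He}_j(1)^2/j!$ are bounded. Bounding KL by the chi-squared divergence gives
\[
\KL\big(f^*\|\mathcal N(0,1+\Delta^2)\big)\le\sum_{j\ge4}\varrho^{2j}\frac{\mathrm{He}_j(1)^2}{j!}\le C\Delta^8 .
\]
Take $\Delta^8=c_0\delta^2$, with $c_0$ small enough that Theorem~\ref{thm:threshold}(a) applies.

Every Gaussian characteristic function satisfies $|\chi(1)|^4-|\chi(2)|=0$. For $f^*$ the same expression equals $e^{-2}(\cos^4\Delta-\cos2\Delta)=e^{-2}\sin^4\Delta$. The expression is $5$-Lipschitz with respect to the $L^1$ distance between densities. Hence $f^*$ is at distance at least $c\Delta^4\asymp\delta$ from every Gaussian. By Theorem~\ref{thm:threshold}(a), $\int\|\hat f_{\rm VI}-f^*\|_1\,dP_X\ge c\delta$ with probability tending to one, which proves the claim.
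\end{proof}

\begin{theorem}\label{thm:limit}
(Exact variational bias) Assume (A1)--(A5), let $f^*$ be fixed, and let $n\log N/N\to\lambda\in(0,\infty)$. Suppose that all minimizers of
\begin{equation}\label{eq:criterion}
k\longmapsto D_k+\beta\lambda\kappa_k,\qquad 1\le k\le K,
\end{equation}
have the same value of $D_k$. This holds for all but finitely many $\lambda$. Let $k^*$ be the largest minimizer. Then
\[
\int\E_{\hat q}\inf_{g\in\cB_{k^*}(x)}\|f_w(\cdot\mid x)-g\|_1\,dP_X(x)\longrightarrow0\quad\text{in probability}.
\]
If $\cB_{k^*}(x)$ is a singleton for almost every $x$, then $\hat f_{\rm VI}$ converges to it in probability in $L^1(P_X\otimes dy)$. In particular, $\hat f_{\rm VI}$ is consistent when $D_{k^*}=0$. When $\beta\lambda\kappa_2>D_1$, it converges to the single Gaussian with the true conditional mean and variance.
\end{theorem}

\begin{proof}
For each $k$ and $\varepsilon>0$, some fixed $k$-component network has $\KL(f^*\|f^\circ)\le D_k+\varepsilon$ for large $N$. To construct it, enumerate a dense set of output vectors and choose at each $x$ the best of the first $J$. By dominated convergence, the risk of this simple function tends to $D_k$ as $J\to\infty$. Approximate it in measure by uniformly bounded continuous functions, and approximate those uniformly by tanh networks \citep{cybenko}. Lemma~\ref{lem:upper}(a) therefore gives \eqref{eq:energy} with
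\[
U_N=N\min_k\{D_k+\beta\lambda(1+\kappa_k)\}.
\]

From any subsequence, extract one on which every $\PP_q(L=j)$ converges. Let $k$ be the largest $j$ with a positive limit. Along a further subsequence, $q(L(x,\cdot)\le k)\to1$ for almost every $x$. By Lemma~\ref{lem:lsc} and $R_x\ge0$,
\begin{equation}\label{eq:fatou}
\liminf\E_qR_x(f_w)\ge D_k(x)\quad\text{for almost every }x.
\end{equation}
Fatou's lemma and \eqref{eq:energy} exclude $k=0$.

Along another subsequence, some fixed set of $k$ components is live with probability bounded away from zero. Their means and log scales are controlled at scale $2\log N$. If $k\ge2$, so are their logits, because two live logits differ by at most $\log N$. Since $\log n\sim\log N$, Lemma~\ref{lem:cost} gives
\[
\KL(q\|\Pi)\ge(1+\kappa_k-o(1))\,n\log N .
\]
Comparing with \eqref{eq:energy} and \eqref{eq:fatou}, we see that $k$ minimizes \eqref{eq:criterion} and that $\E_qR\to D_k$.

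The function $D_k(x)$ is bounded. Convergence of the integrals and \eqref{eq:fatou} thus give $\E_qR_x\to D_k(x)$ in $L^1(P_X)$, and almost everywhere along a further subsequence. Fix such an $x$ and $\eta>0$. Consider the infimum of $R_x$ over networks with $L\le k$ whose density is at distance at least $\eta$ from $\cB_k(x)$. By Lemma~\ref{lem:lsc}, its lower limit is strictly larger than $D_k(x)$. Hence the $q$-probability of these networks tends to zero.

Finally, $k\le k^*$ and $D_k=D_{k^*}$ imply $\cB_k(x)\subseteq\cB_{k^*}(x)$ almost everywhere. Dominated convergence proves the first claim, and convexity of the norm gives the claim about $\hat f_{\rm VI}$. If $D_{k^*}=0$, then $\cB_{k^*}(x)=\{f^*(\cdot\mid x)\}$ almost everywhere. If $\beta\lambda\kappa_2>D_1$, the only minimizer is $k=1$.
\end{proof}

We end this section with five remarks.

(i) The laws in the lower bound of Theorem~\ref{thm:rate} have equal weights, unit variances and constant means. They satisfy the H\"older and nondegeneracy assumptions of \citet{ghosh} for every smoothness $s$. For these laws $\KL(\hat q\|\Pi)\asymp n\log N$, by \eqref{eq:energy} and Lemma~\ref{lem:structure}(b). So a variational term of order $\KL(\hat q\|\Pi)/N$ is attained by the predictive density itself.

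(ii) The constants count weights. Two live components need six controlled outputs, while one component needs two. Each unused hidden unit can be handled by shrinking either its outgoing weights or its $d+1$ incoming weights. This gives $\min\{6,d+1\}-2=2\kappa_2$. The exact posterior avoids the cost because it can make the contributions of different units cancel.

(iii) For $d\ge2$ and a fixed two-component law with $D_1>0$, Theorem~\ref{thm:limit} has a single transition, at $\lambda=D_1/(\beta\kappa_2)$. Below it the predictive density is consistent. Above it the limit is Gaussian, even if the two modes are well separated.

(iv) For $d=1$ every $\kappa_k$ is zero, and Theorem~\ref{thm:limit} gives consistency for every finite $\lambda$. For large $\lambda$, appending one irrelevant input therefore turns a consistent estimator of a non-Gaussian law into an inconsistent one.

(v) The upper bounds transfer to KL with one extra factor $\log N$ if the estimator is mixed with a Cauchy density of weight $1/N$. Indeed, the ratio $u=f/f^*$ is then at least $c/N$, and on that range $u-1-\log u\le C(1-\sqrt u)^2\log N$.

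\section{Discussion}\label{discuss}

For the network studied here, with at least two inputs, the ordering proposed by \citet{ghosh} holds in the worst case over input-independent mixtures. Likelihood training is faster than variational inference by a power of $N$. The loss is caused by the independence constraint, since the exact posterior under the same prior does not suffer it. Non-Gaussian factors do not remove it, and a fixed KL weight only moves the threshold. Because the results concern global optima, better optimization of the ELBO does not remove it either.

The analysis is asymptotic and has definite limits. It treats one hidden tanh layer, scalar responses and the unscaled standard normal prior. Under output weights of prior variance $1/n$, an output with fluctuations of order one costs nothing, so the price $n\log n$ should not be expected there. That scaling, KL weights that vanish with $N$, deeper networks and correlated output weights all remain open.

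\section{Appendix: Proofs of Theoretical Results}\label{appendix}

\subsection{Proof of Lemma~\ref{lem:lik} (Width-free likelihood bound)}\label{pf:lik}

\begin{proof}
(a) Put $A=\sqrt{d+1}\log N$, so that $|u^\top\tilde x|\le A$. The function $\tanh(A\zeta)$ is analytic and bounded by one on $|\mathrm{Im}\,\zeta|\le\pi/(4A)$. This strip contains a Bernstein ellipse with parameter $r=1+c/\log N$. By Bernstein's theorem \citep[Theorem 8.2]{trefethen}, the error of the best degree-$m$ approximation on $[-1,1]$ is at most $2r^{-m}/(r-1)$. Take $m=\lceil C\log^2N\rceil$.

(b) We use the coding argument of \citet{barron} with a small exponent, as in \citet{zhang}. Define
\[
\Omega(w)=\sum_j|u_j|^2\,1\{|u_j|>\log N\}+\sum_{o,j}v_{oj}^2\,1\{|v_{oj}|>\log N\}\le\|w\|^2 .
\]
We prove that, with probability tending to one, for all $w$,
\begin{equation}\label{eq:omega}
\ell_N(w)\ge NR(f_w)-C\,\Omega(w)/\sqrt{\log N}-C\log^{2d+2}N .
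\end{equation}
This gives the first inequality. Gaussian tail bounds and $n\le N$ give $\E_\Pi e^{\Omega/4}\le2$. By the variational formula for KL, $\E_q\Omega\le4\KL(q\|\Pi)+4\log2$. Integrating \eqref{eq:omega} then gives the second inequality.

\emph{A finite net.} Suppose $\|w\|\le N$, and let $J\le\Omega(w)/\log^2N$ be the number of units with $|u_j|>\log N$. Round the weights of these units to a grid of mesh $N^{-10}$. By (a), the rest of each output is within $N^{-8}$ of a polynomial. This polynomial has supremum norm at most $CN^2$ and belongs to a fixed space of dimension at most $C\log^{2d}N$. A volumetric bound therefore gives a deterministic set $\mathcal N_J$ of output functions, with
\[
\log|\mathcal N_J|\le C(J\log N+\log^{2d+1}N),
\]
that approximates the outputs of every such $w$ uniformly within $CN^{-7}$.

As a function of the outputs, the density \eqref{eq:model} is $CN^2$-Lipschitz in the supremum norm and $CN$-Lipschitz in $L^1$. Also, $\psi_t$ is $N$-Lipschitz on $[1/N,\infty)$. The density $f'$ of the approximating net point thus satisfies
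\[
|f_w-f'|\le N^{-3},\qquad |R(f_w)-R(f')|\le1/N .
\]

\emph{A union bound.} Write $t=t_N$. For each net point, put $V_i=(f'/f^*)(Y_i\mid X_i)+1/N$. The definition of $R$ gives $\E V_i^t=1-tR(f')+t/N$. By Markov's inequality, with probability at least $1-1/N$, for all $J\le n$ and all points of $\mathcal N_J$,
\[
\sum_i\log V_i\le-NR(f')+1+t^{-1}\log\big(N(N+1)|\mathcal N_J|\big).
\]
Moreover, $\min_if^*(Y_i\mid X_i)\ge N^{-2}$ with probability tending to one, because
\[
\PP\{f^*(Y\mid X)<N^{-2}\}\le2N^{-2}\log N+\PP(|Y|>\log N)=o(1/N).
\]
On this event $(f_w/f^*)(Y_i\mid X_i)\le V_i$, and \eqref{eq:omega} follows for $\|w\|\le N$.

\emph{Large weights.} If $\|w\|>N$, then $\Omega(w)\ge N^2-Cn\log^2N\ge N^2/2$. On the same event $\ell_N(w)\ge-3N\log N$, since $f_w\le N$. Also $R(f_w)\le1/t+1/N$. Thus \eqref{eq:omega} holds in this case too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost} (Cost of controlling outputs)}\label{pf:cost}

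\begin{proof}
For a real random variable let $Q(V,r)=\sup_z\PP(z\le V\le z+r)$. We use the Kolmogorov--Rogozin inequality \citep{rogozin}: for independent $V_j$ and $0<r\le\rho$,
\begin{equation}\label{eq:KR}
Q\Big(\sum_jV_j,\rho\Big)\le\frac{C\rho}{r\,\big(\sum_j(1-Q(V_j,r))\big)^{1/2}},
\end{equation}
where $C$ is an absolute constant.

(i) \emph{Cost of each factor.} We may assume $\KL(q\|\Pi)<\infty$. Fix a small $\varepsilon>0$ and define
\[
r_{oj}=1\wedge\inf\{r:Q(v_{oj},r)\ge1-\varepsilon\},\qquad \tau_j=1\wedge\inf\{\tau:q(|u_j|\le\tau)\ge1-\varepsilon\}.
\]
These numbers are positive. For probability measures $\nu,\nu'$ and any event $A$, we have $\KL(\nu\|\nu')\ge\nu(A)\log(1/\nu'(A))-\log2$. Apply this to each factor with $r_{oj}<1$ or $\tau_j<1$, using an interval of length $2r_{oj}$ or the ball of radius $\tau_j$. Summing over the factors gives
\begin{equation}\label{eq:factor}
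\KL(q\|\Pi)\ge(1-\varepsilon)\sum_{j=1}^n\Big\{(d+1)\log\frac1{\tau_j}+\sum_{o\in O}\log\frac1{r_{oj}}\Big\}-Cn .
\end{equation}

(ii) \emph{A controlled output has few noisy terms.} Let $o$ be controlled at scale $\rho$, by a set $E_N$ of probability at least $c_1>0$. We claim that, for some constant $\Lambda\ge1$, fewer than $\varepsilon n$ units satisfy
\begin{equation}\label{eq:noisy}
r_{oj}\tau_j>\Lambda\rho/\sqrt n .
\end{equation}
Suppose instead that at least $\varepsilon n$ do. Each has $q(|u_j|>\tau_j/2)\ge\varepsilon$. By independence, with probability tending to one, at least $\varepsilon^2n/2$ of them have $|u_j|>\tau_j/2$.

The bounded design density gives $P_X(|u^\top\tilde x|<\eta|u|)\le C_0\eta$ for all $u$ and $\eta$. Indeed, for small $\eta$ this set is either empty or lies in a slab of width $O(\eta)$. Choose $\eta\le\min\{1,c_1/(8C_0)\}$ and apply Markov's inequality in $x$. With $\PP_q$-probability at least $1-c_1/2$, at least $\varepsilon^2n/4$ units then satisfy both \eqref{eq:noisy} and $|\tanh(u_j^\top\tilde x)|\ge\eta\tau_j/4$.

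On this event, condition on $x$ and on all weights except those entering output $o$. Then $F_o(x)$ is a sum of independent terms. At least $\varepsilon^2n/4$ of them have $Q(\cdot,r)\le1-\varepsilon$, where $r=\eta\Lambda\rho/(8\sqrt n)$. For large $n$ we have $r\le\rho$. By \eqref{eq:KR}, the conditional probability of $E_N$ is at most $C/(\eta\Lambda\varepsilon^{3/2})$. For large $\Lambda$ this is less than $c_1/2$, so $E_N$ has probability less than $c_1$. This contradiction proves the claim.

(iii) \emph{Summation.} All but $3K\varepsilon n$ units violate \eqref{eq:noisy} for every $o\in O$. For such a unit, put $b=\log(1/\tau_j)\ge0$. Then
\[
\log\frac1{r_{oj}}\ge\Big(\log\frac{\sqrt n}{\rho_o}-b\Big)_+-\log\Lambda .
\]
The other units contribute nonnegative terms to \eqref{eq:factor}. The minimum in the lemma is $O(\log N)$. So the asserted bound holds with error $O(\varepsilon n\log N)+O_\varepsilon(n)$, and $\varepsilon$ is arbitrary.
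\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper} (Gaussian laws that attain the cost)}\label{pf:upper}

\begin{proof}
\emph{The construction.} Start from a small $k$-component reference network. Add $\lceil\sqrt n\rceil$ units with $u=(0,\dots,0,1)$ and with outgoing weight $-\log N$ to each logit $a_l$, $l>k$. Set all other new weights of these two groups of units, and the new output biases, to zero. Under $q^\circ$, the weights of these units and the output biases are independent Gaussians centered at these values, with standard deviation $N^{-5}$. Their total KL cost is
\[
O\big((n_0+\sqrt n)\log N+\|w^\circ\|^2+\sqrt n\log^2N\big)=o(n\log N).
\]
Their randomness perturbs each output by at most $CN^{-3}$ times a convex combination of absolute values of standard normal variables.

For each remaining unit take $u_j\sim\mathcal N(0,\tau^2I)$ and $v_{oj}\sim\mathcal N(0,r_o^2)$, with $\tau,r_o\le1$ chosen below. Such a unit costs at most
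\begin{equation}\label{eq:unit}
(d+1)\log(1/\tau)+\sum_o\log(1/r_o).
\end{equation}
These units add a symmetric noise $\zeta_o(x)$ to output $o$. Conditioning on the $u_j$ and using $\tanh^2t\le\min\{1,t^2\}$ gives
\begin{equation}\label{eq:mgf}
\E e^{b\zeta_o}\le e^{b^2n/2}\quad\text{for all }b,\qquad \E e^{b\zeta_o}\le e^{Cb^2nr_o^2\tau^2}\quad\text{if }|b|r_o\tau\le c .
\end{equation}

Let $f_w^{(k)}$ be the mixture formed from the first $k$ components alone. Then
\[
\log f_w\ge\log f_w^{(k)}-\log\Big(1+\sum_{l>k}e^{a_l-a_1}\Big).
\]
Each difference $a_l-a_1$ is at most $-\frac12\sqrt n\log N$ plus a sub-Gaussian variable of scale $O(\sqrt n)$. The last logarithm therefore has expectation $o(1/N)$, uniformly in $x$. So it suffices to study $f_w^{(k)}$. It depends on two outputs if $k=1$, and on $3k$ outputs otherwise. Let $\eta(x)$ be the vector of deviations of these outputs from those of $w^\circ$.

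(a) There are two choices. Either take $\tau=1$, with $r_o=N^{-1/2}$ for these outputs and $r_o=1$ for the others. Or take $\tau=N^{-1/2}$ and all $r_o=1$. By \eqref{eq:unit}, the cheaper choice has
\[
\KL(q^\circ\|\Pi)\le(1+\kappa_k)n\log N+o(n\log N).
\]
In both cases $|\E\eta|\le CN^{-3}$. Using \eqref{eq:mgf} with $b$ a constant multiple of $\sqrt{N/n}$ gives $\E|\eta|^2e^{C|\eta|}=O(n/N)$.

Let $G_l$ be the logarithm of the $l$th weighted component of $f_w^{(k)}(y\mid x)$, viewed as a function of $\eta$. By Jensen's inequality,
\[
\log\frac{f^\circ}{f_w^{(k)}}\le\sum_{l\le k}\frac{e^{G_l(0)}}{f^\circ}\,\big(G_l(0)-G_l(\eta)\big).
\]
The first two derivatives of $G_l$ are bounded by $C(1+y^2)e^{C|\eta|}$. Taylor's theorem gives $\E_{q^\circ}\log(f^\circ/f_w)\le C(1+y^2)n/N$ for all $(x,y)$. Hence $\E_{q^\circ}\ell_N\le\ell_N(w^\circ)+O_P(n)$.

It remains to control $\ell_N(w^\circ)$. The variable $V=\log(f^*/f^\circ)(Y\mid X)$ satisfies $|V|\le C(1+Y^2)$. For $|Y|\le C\sqrt{\log N}$ we thus have $V^2\le C(1-e^{-V/2})^2\log^2N$. The remaining values of $Y$ contribute at most $1/N$ to $\E V^2$. Therefore $\E V^2\le C\,\KL(f^*\|f^\circ)\log^2N+1/N$. By Chebyshev's inequality and (A3),
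\[
\ell_N(w^\circ)\le(1+o_P(1))N\,\KL(f^*\|f^\circ)+o_P(n\log N).
\]
This proves (a).

(b) Use the width-zero network that equals $f^*$, with logits $\log(1-p)$ and $\log p$. Call $\mu_1,s_1$ the fine outputs and $\mu_2,s_2,a_1,a_2$ the coarse outputs. We arrange that
\[
r_o\tau=\frac1{\sqrt N\log N}\quad\text{for fine outputs},\qquad r_o\tau=\frac1{\sqrt n\log N}\quad\text{for coarse outputs},
\]
and take $r_o=1$ for the others. This is possible with $\tau=1$ or with $\tau=1/(\sqrt n\log N)$. Up to $O(\log\log N)$, the costs \eqref{eq:unit} are then $\log N+2\log n$ and $\log N+\frac{d-1}2\log n$. The smaller is $\log N+\kappa_2\log n$.

Let $p'$, $g_0'$ and $g_1'$ be the perturbed weight and components. Then
\[
f^*-f_w^{(2)}=(1-p')(g_0-g_0')+(p'-p)(g_0-g_1)+p'(g_1-g_1').
\]
If $|\eta|\le c_0$ for a small constant $c_0$, then $f_w^{(2)}\ge g_0'/2$ and $|p'-p|\le Cp|\eta_{\rm coarse}|$. All the variances involved are at most $3/2$ times that of $g_0'$. Bounding KL by the chi-squared divergence therefore gives, at each $x$,
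\[
\KL\big(f^*\|f_w^{(2)}(\cdot\mid x)\big)\le C\big(|\eta_{\rm fine}|^2+p^2|\eta_{\rm coarse}|^2\big).
\]
The right side has expectation $O(\delta^2/\log^2N)$.

For arbitrary $\eta$, the log-sum inequality bounds the divergence by $Ce^{C|\eta|}$. By \eqref{eq:mgf}, this bound has bounded second moment, and $q^\circ(|\eta|>c_0)\le Ce^{-c\log^2N}$. Thus $\E_{q^\circ}\KL(f^*\|f_w)=o(\delta^2)$. By \eqref{eq:markov}, $(\E_{q^\circ}\ell_N)_+=o_P(n\log N)$, which proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:structure} (Structure of accurate fits)}\label{pf:structure}

\begin{proof}
Write $h=h_x(f_w)$.

(a) If $a_l<\max_ja_j-\log N$, then $\pi_l\le1/N$. If $|\mu_l|>\log N$ or $s_l>\log N$, let $A=\{|y|>\log N\}$. If $s_l<-\log N$, let $A=[\mu_l-2/N,\mu_l+2/N]$. In the last two cases the component gives $A$ mass at least $1/2$, while $f^*$ gives it mass at most $C/N$. The triangle inequality in $L^2(A)$ gives $\sqrt{\pi_l/2}\le h+\sqrt{C/N}$. This proves the first claim.

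Next suppose $\pi_l\ge1/K$ and $h\le1/(4K)$. Then $\int(\phi_{(\mu_l,s_l)}/K-f^*)_+\le2h\le1/(2K)$, and so
\[
\int\min\{\phi_{(\mu_l,s_l)},\,KCe^{-cy^2}\}\,dy\ge\tfrac12 .
\]
This overlap tends to zero when the mean diverges or the variance tends to zero or infinity. Hence $(\mu_l,s_l)$ lies in a fixed compact set $Z$. If $h\le h_0$ with $h_0$ small and $L\le1$, the components that are not live have total weight at most $C(h^2+1/N)<1/2$. The remaining claims follow.

(b) By Markov's inequality, $\PP_q(h\le C\delta)\ge1/2$ for a large $C$. Some component always has weight at least $1/K$. Passing to a subsequence, there is a fixed $l$ such that
\[
E_N=\{h\le C\delta,\ \pi_l\ge1/K\}
\]
has probability at least $1/(2K)$. On this set $(\mu_l,s_l)\in Z$.

Take two points of $E_N$ that differ only in $\mu_l$, or only in $s_l$. Their mixtures are within $4C\delta$ in $L^1$. Their $l$th components are therefore within $4KC\delta$. Since $z\mapsto\phi_z$ is bi-Lipschitz on $Z$, the two coordinates differ by $O(\delta)$. Thus $\mu_l$ and $s_l$ are controlled at scale $C\delta$.

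Put $A=\frac12\log N$ and $B=\frac12\log n\le A$. Since $\log(\sqrt n/(C\delta))=A-O(\log\log N)$, Lemma~\ref{lem:cost} gives the first bound, because
\[
\min_{b\ge0}\{(d+1)b+2(A-b)_+\}=2A .
\]

If $\liminf\PP_q(L\ge2)>0$, then along a further subsequence a fixed pair of components is live with probability bounded away from zero. Their six outputs are controlled at scale $2\log N$. At least four of these differ from $\mu_l$ and $s_l$. Lemma~\ref{lem:cost} gives the second bound, because
\[
\min_{b\ge0}\{(d+1)b+2(A-b)_++4(B-b)_+\}=2A+\min\{4,d-1\}B .
\]
Every subsequence has a further subsequence to which these arguments apply, so the bounds hold along the whole sequence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lsc} (Lower semicontinuity)}\label{pf:lsc}

\begin{proof}
Pass to a subsequence on which all mixture weights converge and each $(\mu_l,s_l)$ either converges or tends to infinity in norm. A component with a positive limiting weight and a convergent parameter is eventually live. There are therefore at most $k$ such components. Their weighted sum $g_N$ converges in $L^1$ to a function $g$ of total mass $\omega\le1$.

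Let $e_N=f_{w_N}-g_N+f^*/N$. Each term of $e_N$ either has vanishing mass, or has all but a vanishing fraction of its mass on sets of vanishing $f^*$-probability. H\"older's inequality gives $\int(f^*)^{1-t}e_N^t\to0$ for each fixed $t\in(0,1)$. Using $\psi_{t_N}\ge\psi_t$ and $(a+b)^t\le a^t+b^t$, we get
\[
\liminf R_x(f_{w_N})\ge\frac1t\Big(1-\int(f^*)^{1-t}g^t\Big).
\]
Let $t\downarrow0$. If $\omega=0$, the right side tends to infinity. Otherwise, by monotone convergence, it tends to
\[
\int f^*\log\frac{f^*}g=\KL\big(f^*(\cdot\mid x)\,\|\,g/\omega\big)-\log\omega\ge D_k(x).
\]
If $R_x(f_{w_N})\to D_k(x)<\infty$, equality forces $\omega=1$ and $g\in\cB_k(x)$. Then $f_{w_N}(\cdot\mid x)\to g$ in $L^1$. The argument can be started from any subsequence, so both claims follow.
\end{proof}

\end{document}
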